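# A bandwidth threshold for local minimax rates in regression with additive and multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random design regression with stationary Gaussian multiplicative and additive noise. The response is bounded away from zero, and its square, which is to be estimated, has Laguerre–Sobolev smoothness $s>1/2$. The two spectral densities are known. Each is positive and continuous on finitely many arcs and vanishes elsewhere. Let $\beta$ be the sum of the fractions of the frequency circle that they occupy. If $\beta>1$, the minimax quadratic risk has the i.i.d. order $N^{-4s/(4s+1)}$ in every neighborhood of every interior point of the class, even when the spectra have a common gap. If $\beta<1$ and $s>3/4$, it has the parametric order $1/N$ in small neighborhoods of every interior point whose level sets have measure zero. Both cases occur for every pair of long-memory parameters.

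**AMS Subject Classification:** 62G05, 62G08, 62G20, 60G15

## 1 Introduction

Suppose that we observe the pairs $(t_i,y_i)$, where
$$y_i=f(t_i)\varepsilon_i+\sigma z_i,\qquad i=1,\dots,N.\tag{1}$$
The points $t_i$ are i.i.d. with a known density $g$ on $[0,b]$, and $\sigma>0$ is known. The sequences $\varepsilon$ and $z$ are stationary and Gaussian, with mean zero and variance one. The design and the two sequences are mutually independent. We wish to estimate $h=f^2$.

For independent errors, Chesneau, El Kolei, Kou and Navarro (2020) analyzed wavelet estimators of $h$. Malekian, Xing and Maleki (2024) found the minimax rate for Hölder responses bounded away from zero under an equispaced design, and Jana (2026) treated neural network estimators. For dependent errors, Yang (2001) determined minimax rates in additive regression, and Kulik and Wichelhaus (2011) studied kernel estimators of a conditional variance.

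Benhaddou (2020) allowed both noises in (1) to have long memory, with autocovariances of order $k^{-\alpha_1}$ and $k^{-\alpha_2}$. He gave the rate $N^{-2s/(2s+1)}$, up to a logarithm, for Laguerre thresholding under weak dependence, and a slower rate under strong dependence. His long-memory lower bound assumes that the smallest eigenvalue of each noise covariance matrix is of order $N^{1-\alpha_j}$. For $\alpha_j<1$ this is impossible, since the diagonal entries equal one. In fact, the smallest eigenvalue may tend to zero very quickly, because the decay of the autocovariance does not prevent the spectrum from having zeros or gaps. Gaps are natural in the multipath applications that motivate (1): the classical fading model of Clarke (1968) is band-limited.

We ask how far the rate can be improved when no eigenvalue condition is imposed. Under the assumptions of Section 2, the answer is governed by
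$$\beta=|S_1|+|S_2|,$$
where $S_j$ is the set on which the $j$th spectral density is positive and the whole circle has measure one.

* If $\beta>1$, no estimator improves on the i.i.d. rate $N^{-4s/(4s+1)}$ in any neighborhood of any interior function, and this rate is attained (Theorems 1 and 2).
* If $\beta<1$ and $s>3/4$, the minimax rate is $1/N$ near every interior function whose level sets have measure zero, although the neighborhoods are infinite-dimensional (Theorems 3 and 4).

Thus two noises occupying the same 51% of the circle give the rate of white noise, while two noises occupying the same 49% permit the parametric rate. To our knowledge, neither the lower bound for degenerate spectra nor the parametric regime has been established before.

The main step is Lemma 2. It shows that, for $\beta>1$, the random multipliers $f(t_i)$ produce a component with independent coordinates inside the observations. This is related to Lifshitz tail estimates for random operators; see, e.g., Pastur and Pushnitski (2025). Our operator, however, is not monotone in its random coefficients. We bound a small-ball probability with the Brascamp–Lieb inequality, a use that appears in Rudelson and Vershynin (2015). The passage from good windows to a global bound is in the spirit of Fröhlich and Spencer (1983). The estimator for $\beta<1$ borrows the subspace idea of blind calibration (Balzano and Nowak (2007); Li, Lee and Bresler (2015)) and the dimension count for band-limited sequences (Slepian (1978)).

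## 2 Estimation Algorithm

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,b]$ or of a Euclidean space, and $\|\cdot\|_F$, $\|\cdot\|_{sp}$ for the Frobenius and spectral norms. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, integrals and $|\cdot|$ refer to normalized Lebesgue measure. For a sequence $v$, put $\hat v(\lambda)=\sum_kv_ke^{ik\lambda}$. Products of sequences are coordinatewise. For a function $u$, let $D_u=\mathrm{diag}(u(t_1),\dots,u(t_N))$. If $\Sigma_1,\Sigma_2$ are the noise covariance matrices, then $y$, given the design, is centered Gaussian with covariance
$$\Gamma=D_f\Sigma_1D_f+\sigma^2\Sigma_2 .$$
Positive constants $c,C$ may change from line to line and never depend on $N$.

Let $\varphi_l(t)=e^{-t/2}L_l(t)$, $l\ge0$, be the Laguerre functions. They are bounded by one and form an orthonormal basis of $L^2[0,\infty)$. We use the following conditions.

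**Assumption A.1.** There are constants with $0<m_1\le g\le m_2<\infty$ on $[0,b]$.

**Assumption A.2.** For given $s>1/2$, $A>0$ and $0<M_1<M_2$, the response belongs to the class $\mathcal F$ of functions such that, on $[0,b]$ and for some coefficients $\theta_l$,
$$M_1\le f\le M_2,\qquad f^2=\sum_{l\ge0}\theta_l\varphi_l,\qquad \sum_{l\ge0}(l\vee1)^{2s}\theta_l^2\le A.\tag{2}$$

**Assumption A.3.** The sequences $\varepsilon,z$ have known spectral densities $p_1,p_2$. Each $p_j$ is positive and continuous on a symmetric finite union $S_j$ of open arcs, and is zero elsewhere.

Integrable poles and zeros of any order are allowed at the endpoints of the arcs.

Call $f_0\in\mathcal F$ *interior* if it satisfies (2) with strict inequalities, and *non-flat* if all its level sets have Lebesgue measure zero. The local minimax risk is
$$R_N(f_0,r)=\inf_{\tilde h}\ \sup_{f\in\mathcal F,\ \|f-f_0\|_\infty\le r}\mathbb E\|\tilde h-f^2\|^2 .$$

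**Remark 1.** Benhaddou (2020) also takes $f$ bounded away from zero in his long-memory lower bound, but expands the extension of $h$ by zero. For $s>1/2$ the series is continuous, so that convention forces $h(b)=0$. We therefore leave the series unrestricted outside $[0,b]$.

**Lemma 1.** *The class $\mathcal F$ has the following properties.*

1. *It is relatively compact in $C[0,b]$, and $\|f-u\|_\infty\le C\|f-u\|^{1-1/(2s)}$ for $f,u\in\mathcal F$.*
2. *For each $M\ge1$, there is a subspace $\mathcal V_M\subset L^2[0,b]$ of dimension at most $M$ whose distance from $f$ and from $f^2$ is at most $CM^{-2s}$ for all $f\in\mathcal F$.*
3. *It contains an $N^{-1/2}$-net $\mathcal N$ for $\|\cdot\|$ with $\ln\mathrm{card}(\mathcal N)\le CN^{1/(4s)}$.*

We first estimate linear functionals. Fix a real, even, infinitely differentiable function $\hat a=\sum_k a_ke^{ik\lambda}$ whose support avoids the boundaries of $S_1$ and $S_2$, with $\int\hat ap_1=1$. If $\varepsilon$ is white, this gives $a_0=1$. Otherwise we also require $a_0=0$, which is possible because $p_1$ is not almost everywhere constant. For $\phi\in L^2[0,b]$, set
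$$U(\phi)=\frac1N\sum_{i,j=1}^Na_{i-j}\frac{\phi(t_i)}{g(t_i)}y_iy_j-\sigma^2\langle1,\phi\rangle\int\hat ap_2 .\tag{3}$$
Put $\hat\mu(\phi)=U(\phi)$ if $\varepsilon$ is white, and $\hat\mu(\phi)=U(\phi)/\sqrt{U(g)\vee M_1^2}$ otherwise.

For the first estimator, take $M=\lceil N^{1/(4s+1)}\rceil$ and an orthonormal basis $(\phi_k)$ of $\mathcal V_M$. If $\varepsilon$ is white, let $\hat h_1=\sum_k\hat\mu(\phi_k)\phi_k$. Otherwise, obtain $\hat h_1$ by truncating this sum to $[M_1,M_2]$ and squaring it.

The second estimator is defined for $\beta<1$ and $s>3/4$. Put
$$\eta=(1-\beta)/3,\qquad L=\lceil N^{1/2-3/(8s)}\rceil .\tag{4}$$
Regard $S_j$ as a subset of $[-\pi,\pi]$. Let $V_j\subset\mathbb R^L$ be spanned by the vectors $(\cos\nu k)_{k=1}^L$ and $(\sin\nu k)_{k=1}^L$, where $\nu$ runs over the multiples of $2\pi/((1+\eta)L)$ within distance $L^{-1/2}$ of $S_j$.

Divide the indices into $\lfloor N/L\rfloor$ consecutive blocks of length $L$ and a remainder. For $u\in\mathcal F$, define a block-diagonal matrix $P_u$ as follows. On a block $B$, it is the orthogonal projection onto the orthogonal complement of
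$$\mathrm{diag}(u(t_i):i\in B)\,V_1+V_2 .$$
On the remainder it is zero. Let $\hat f$ minimize
$$\mathcal C(u)=\frac1N\|P_uy\|^2+\sum_{l\ge0}\frac{(\langle u,\varphi_l\rangle-\hat\mu(\varphi_l))^2}{(l+1)^2}\tag{5}$$
over $u\in\mathcal N$, and put $\hat h_2=\hat f^{\,2}$. The second term corresponds to the weak norm
$$\|d\|_-^2=\sum_{l\ge0}(l+1)^{-2}\langle d,\varphi_l\rangle^2\le\|d\|^2 .$$

## 3 Asymptotic minimax rates: the wide-band case

**Theorem 1.** *Let A.1–A.3 hold and let $f_0$ be interior. Suppose that either*

*(a) $\beta>1$; or*

*(b) $f_0$ is constant and $S_1\cap S_2\ne\emptyset$.*

*Then for every $r>0$ there is $c>0$ such that, for all large $N$,*
$$R_N(f_0,r)\ge cN^{-4s/(4s+1)}.$$

The next lemma takes the place of an eigenvalue assumption. Let $F=(F_i)_{i\in\mathbb Z}$ be i.i.d. with values in $[0,M_2]$. For a finitely supported real sequence $v$, define
$$\mathcal E(v)=\int|\widehat{Fv}|^2p_1+\sigma^2\int|\hat v|^2p_2 .$$
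If $F_i=f(t_i)$ and $v$ is supported in $\{1,\dots,N\}$, then $\mathcal E(v)=v^T\Gamma v$.

**Lemma 2.** *Let A.3 hold.*

*(a) Suppose that $\beta>1$ and that $F_0$ has a density bounded by an integrable function $\Psi$. There are positive random variables $X_i$, determined by $F$, such that almost surely*
$$\mathcal E(v)\ge\sum_i\frac{v_i^2}{X_i}\quad\text{for all finitely supported }v.\tag{6}$$
*For each $k\ge1$, one has $\sup_i\mathbb EX_i^k\le C_k$, where $C_k$ depends on the law of $F_0$ only through $\Psi$.*

*(b) Suppose that $S_1\cap S_2\ne\emptyset$. There are $q,C>0$ with the following property. If $\Pr(F_0\ne\bar f)\le q$ for a constant $\bar f\in[0,M_2]$, then (6) holds with $v_i^2$ replaced by $(F_i-\bar f)^2v_i^2$, and with $\sup_i\mathbb EX_i\le C$.*

The matching upper bound needs no condition on $\beta$.

**Lemma 3.** *Let A.1–A.3 hold. Put $f_\circ=h$ if $\varepsilon$ is white, and $f_\circ=f$ otherwise. Uniformly over $f\in\mathcal F$ and $\phi\in L^2[0,b]$,*
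$$\mathbb E(\hat\mu(\phi)-\langle f_\circ,\phi\rangle)^2\le C\|\phi\|^2/N .$$

**Theorem 2.** *Under A.1–A.3,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat h_1-h\|^2\le CN^{-4s/(4s+1)}.$$

**Remark 2.** For constant $f$, Kolmogorov's formula gives the error variance in interpolating $y_0$ from all the other $y_i$, $i\in\mathbb Z$, as $[\int(f^2p_1+\sigma^2p_2)^{-1}]^{-1}$. This is zero if the spectra share a gap or a sufficiently strong zero. By Lemma 2(a), when $\beta>1$ any absolutely continuous law of the multipliers makes this variance, given the multipliers, positive. Its reciprocal has moments of all orders.

**Remark 3.** The exponent $4s/(4s+1)$ reflects the square-root growth of variance in Laguerre expansions, noted by Comte and Genon-Catalot (2018). For white noise, the proof of Theorem 2 needs only $|f|\le M_2$ and the coefficient bound in (2). Hence the lower bound $N^{-2s/(2s+1)}$ in Theorem 1 of Benhaddou (2020) cannot hold for $s>1/2$. The test functions used there are not supported in $[0,b]$.

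## 4 Asymptotic minimax rates: the narrow-band case

**Theorem 3.** *Let A.1–A.3 hold and let $f_0$ be interior. For every $r>0$ and all large $N$, one has $R_N(f_0,r)\ge c/N$.*

Two lemmas lead to the upper bound. The first says that $P_u$ almost annihilates data generated by $u$. The second says that $P_u$ detects the errors that the weak norm misses.

**Lemma 4.** *Let A.1–A.3 hold with $\beta<1$ and $s>3/4$. For large $N$ and every $u\in\mathcal F$, each full block of $P_u$ has rank at least $\eta L$. Moreover,*
$$\mathbb E\max_{u\in\mathcal N}\|P_u(D_u\varepsilon+\sigma z)\|^2\le C .$$

**Lemma 5.** *Under the same conditions, let $f_0\in\mathcal F$ be non-flat. There are $r,c>0$ such that the following holds for large $N$. If $f,u\in\mathcal F$, $\|f-f_0\|_\infty\le r$, and $d=f-u\ne0$ satisfies $\|d\|_-\le c\|d\|$, then*
$$\Pr\left(\|P_uD_d\varepsilon\|^2\le cN\|d\|^2\right)\le\exp\left(-\frac{cN\|d\|^2}{L\|d\|_\infty^2}\right).$$

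**Theorem 4.** *Let A.1–A.3 hold with $\beta<1$ and $s>3/4$. For every non-flat $f_0\in\mathcal F$ there are $r,C>0$ such that*
$$\sup_{f\in\mathcal F,\ \|f-f_0\|_\infty\le r}\mathbb E\|\hat h_2-h\|^2\le C/N .$$
*The estimator does not depend on $f_0$ or $r$. If $f_0$ is also interior, then $R_N(f_0,r)\asymp1/N$.*

**Example.** Both regimes occur for all long-memory parameters. For $\alpha_j,\beta_j\in(0,1]$, let
$$p_j(\lambda)=c_j\int_0^{\pi\beta_j}(x-|\lambda|)_+\,x^{\alpha_j-3}\,dx,\qquad0<|\lambda|\le\pi,$$
where $c_j$ makes the variance one. Then A.3 holds with $S_j=\{0<|\lambda|<\pi\beta_j\}$, so $\beta=\beta_1+\beta_2$. The autocovariance at lag $k\ge1$ is
$$\frac{c_j}{\pi}\,k^{-\alpha_j}\int_0^{\pi\beta_jk}(1-\cos x)\,x^{\alpha_j-3}\,dx\asymp k^{-\alpha_j}.$$
The parameters $\alpha_1,\alpha_2$ therefore do not determine the local rate. The rate can be $1/N$ however small they are.

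**Remark 4.** Every interior function is a uniform limit of non-flat interior functions; see the proof of Theorem 1. So the neighborhoods in Theorem 4 cover an open dense subset of the interior functions. Non-flatness cannot simply be dropped. If the spectra overlap, as in the example, Theorem 1(b) gives the slower rate at each interior constant. When such a constant exists, the minimax rate over all of $\mathcal F$ is $N^{-4s/(4s+1)}$ for every $\beta$.

**Remark 5.** The inequality $\beta<1$ in Theorem 4 must be strict. Suppose that $p_1$ and $p_2$ are constant on complementary bands, so that $\beta=1$. Let $\Pi$ project onto the sequences with spectrum in $S_1$. For $M_1\le F_i\le M_2$,
$$M_1\|v\|^2\le\langle\Pi Fv,v\rangle+\langle Fv,(I-\Pi)v\rangle\le C\|v\|\sqrt{\mathcal E(v)}.$$
Thus (6) holds with constant $X_i$, and the proof of Theorem 1(a) applies.

**Remark 6.** We do not classify the case $\beta=1$. For $\beta<1$, we leave open the range $1/2<s\le3/4$ and general responses with flat pieces. The estimators use the parameters of $\mathcal F$, and no claim is made about the cost of minimizing (5).

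## 5 Proofs

The proof of Lemma 2 uses two known inequalities.

**Lemma 6** (geometric Brascamp–Lieb inequality; Ball (1989)). *Let $W\subset\mathbb R^L$ be a subspace whose orthogonal projection has all diagonal entries equal to $\kappa>0$. For every integrable $\phi\ge0$ on $\mathbb R$,*
$$\int_W\prod_{k=1}^L\phi(u_k)^\kappa\,du\le\Big(\kappa^{-1/2}\int_{\mathbb R}\phi\Big)^{\kappa L}.$$

This is Ball's inequality for the normalized projections of the coordinate vectors onto $W$, each with weight $\kappa$. Taking $\phi(x)=(1+|x|)^{-1-\eta/\kappa}$ with $0<\eta<1$ gives
$$\int_W\prod_k(1+|u_k|)^{-\kappa-\eta}\,du\le(2/\eta)^L.\tag{7}$$

**Lemma 7** (Nazarov (1993)). *There is an absolute constant $C_0>1$ such that, if $x$ has $m\ge1$ nonzero coordinates and $I\subset\mathbb T$ has positive measure, then*
$$\sum_k|x_k|\le(C_0/|I|)^{m-1}\sup_I|\hat x| .$$

**Proof of Lemma 2.** In this proof, $\eta$ and $L$ are unrelated to (4). We begin with (a).

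Choose $\eta,\vartheta\in(0,1)$ and symmetric finite unions of closed arcs $I_j$ such that
$$0<|I_j|<1,\qquad|I_1|+|I_2|>1+3\eta,$$
and such that the closed $\vartheta$-neighborhood $I_j'$ of $I_j$ lies in $S_j$. Put $\ell=\lceil e^3/\vartheta\rceil$. For an integer $n\ge4$, let $\Lambda=\{-\ell n,\dots,\ell n\}$ and $L=2\ell n+1$.

Call the site $0$ *$n$-good* if every $x\in\mathbb R^\Lambda$ with
$$\|x\|_\infty\le e^{3n},\qquad\sup_{I_1}|\widehat{Fx}|\le1,\qquad\sup_{I_2}|\hat x|\le1\tag{8}$$
satisfies $|x_0|\le e^{2n}$. Define goodness of other sites by translation.

*Step 1: a violating vector has many large coordinates.* Fix $\delta>0$ with $(C_0/|I_2|)^\delta\le e^{1/2}$. Suppose that $\sup_{I_2}|\hat x|\le1$ and that at most $\delta n$ coordinates of $x\in\mathbb R^\Lambda$ exceed $2e^n$ in modulus. Applying Lemma 7 to the part of $x$ formed by those coordinates gives, for large $n$,
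$$\|x\|_\infty\le e^{n/2}(1+2Le^n)\le e^{2n}.\tag{9}$$
So if $0$ is not $n$-good, some $x$ satisfying (8) has more than $\delta n$ coordinates exceeding $2e^n$ in modulus.

*Step 2: such a vector is unlikely to exist.* We prove that, for every $K$ and all $n\ge n(K,\Psi)$,
$$\Pr(0\text{ is not }n\text{-good})\le e^{-Kn}.\tag{10}$$

Let $W_j\subset\mathbb R^\Lambda$ consist of the vectors whose Fourier transform vanishes at all frequencies $2\pi m/L$ in $I_j$. The projection onto $W_j$ is circulant, so its diagonal entries have a common value $\kappa_j$. As $n\to\infty$, $\kappa_j\to1-|I_j|$. For large $n$, therefore, $\kappa_j>0$ and $\kappa_1+\kappa_2\le1-3\eta$.

For a level $D$ to be chosen, let $B=\{k\in\Lambda:\Psi(F_k)>D\}$, and define
$$Z=\int_{W_1}\int_{W_2}\prod_{k\in\Lambda}\mathbb I\big(|w_k-F_ku_k|\le2+2M_2\big)\,(1+|u_k|)^{\eta-\mathbb I(k\in B)}\,du\,dw .$$
For fixed $(u,w)$ the factors are independent. The $k$th factor vanishes unless $1+|w_k|\le C(1+|u_k|)$. Since the density of $F_k$ is at most $D$ on $\{\Psi\le D\}$,
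$$\Pr\big(|w_k-F_ku_k|\le2+2M_2,\ k\notin B\big)\le C_D(1+|u_k|)^{-1}.$$
When $k\in B$, the factor $(1+|u_k|)^{-1}$ is already present in $Z$. Hence the expectation of the $k$th factor is at most
$$C_D(1+|u_k|)^{\eta-1}\,\mathbb I\big(1+|w_k|\le C(1+|u_k|)\big)\le C_D'(1+|u_k|)^{-\kappa_2-\eta}(1+|w_k|)^{-\kappa_1-\eta}.$$
The last inequality uses $\kappa_1+\kappa_2+2\eta\le1-\eta$; this is where $\beta>1$ enters. Applying (7) to $W_1$ and $W_2$ yields
$$\mathbb EZ\le(C_D'')^L.\tag{11}$$

Now suppose that $0$ is not $n$-good, and take $x$ from Step 1. By (8) and discrete Fourier inversion, $x$ is within sup-distance one of some $\bar u\in W_2$, and $Fx$ is within sup-distance one of some $\bar w\in W_1$. Restrict the integral $Z$ to the Euclidean unit balls of $W_2$ and $W_1$ centered at these points. Each ball contains a cube of side $2/\sqrt L$, so it has volume at least $L^{-L/2}$.

On these balls, $|u_k-x_k|\le2$ and $|w_k-F_kx_k|\le2$. So $|w_k-F_ku_k|\le2+2M_2$ and $1+|u_k|\le e^{4n}$ for all $k$. Also, $1+|u_k|\ge e^n$ for more than $\delta n$ indices. It follows that
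$$\ln Z\ge\eta\delta n^2-4n\,\mathrm{card}(B)-L\ln L .$$
For large $n$, this forces $\mathrm{card}(B)\ge\eta\delta n/12$ or $\ln Z\ge\eta\delta n^2/3$. A union bound, (11) and Markov's inequality give
$$\Pr(0\text{ is not }n\text{-good})\le2^L\Big(\int_{\{\Psi>D\}}\Psi\Big)^{\eta\delta n/12}+(C_D'')^Le^{-\eta\delta n^2/3}.$$
Since $L=O(n)$, we obtain (10) by choosing first $D$ and then $n$ large.

*Step 3: an inequality at a good site.* Let $v\ne0$ be finitely supported. Let $v^{(1)}$ be the projection of $Fv$ onto the sequences with spectrum in $I_1'$, and let $v^{(2)}$ be the projection of $v$ onto those with spectrum in $I_2'$. Put $\xi_k=|v_k^{(1)}|+|v_k^{(2)}|$. Since $p_j$ is bounded below on $I_j'$,
$$\sum_k\xi_k^2\le C\mathcal E(v).\tag{12}$$
For any sequence $x$, define $x_i^*=\sup_k|x_k|(1+|k-i|)^{-2}$.

Consider the taper
$$\psi_k=\Big(\frac{\sin(\vartheta k/n)}{\vartheta k/n}\Big)^n,\qquad\psi_0=1 .$$
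It is the characteristic function of a sum of $n$ independent uniform variables on $[-\vartheta/n,\vartheta/n]$. Its spectrum therefore lies in $[-\vartheta,\vartheta]$. Outside $\Lambda$ we have $|\psi_k|\le e^{-3n}(\ell n/|k|)^4$, so
$$\sum_k|\psi_k|(1+|k|)^2\le CL^3,\qquad\sum_{k\notin\Lambda}|\psi_k|(1+|k|)^2\le CL^3e^{-3n}.$$

The Fourier transform of $\psi(v-v^{(2)})$ vanishes on $I_2$. Thus, for $\lambda\in I_2$,
$$\Big|\sum_{k\in\Lambda}\psi_kv_ke^{ik\lambda}\Big|\le\sum_{k\notin\Lambda}|\psi_kv_k|+\sum_k|\psi_k|\xi_k\le CL^3(e^{-3n}v_0^*+\xi_0^*).$$
The same bound holds on $I_1$ with $F_kv_k$ in place of $v_k$ on the left. Also, $|\psi_kv_k|\le L^2v_0^*$ on $\Lambda$. So for a sufficiently large constant $C_1$, the vector
$$x_k=\frac{\psi_kv_k}{C_1L^3(e^{-3n}v_0^*+\xi_0^*)},\qquad k\in\Lambda,$$
satisfies (8). If $0$ is $n$-good and $n$ is at least a fixed $n_0$, then $|x_0|\le e^{2n}$ implies
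$$|v_0|\le\tfrac12v_0^*+e^{3n}\xi_0^*.\tag{13}$$

*Step 4: combining the sites.* Let $n_i$ be the least $n\ge n_0$ for which $i$ is $n$-good, and put $Y_i=e^{3n_i}$. By (10), the $Y_i$ have moments of all orders, bounded as required in the lemma. By (13),
$$|v_i|\le\tfrac12v_i^*+Y_i\xi_i^*\qquad\text{for all }i.$$
Apply the operation $*$ to both sides. The inequality $1+|i-k|\le(1+|i-j|)(1+|j-k|)$ gives $(v^*)^*=v^*$. Since $v_i^*$ is finite, the first term can be absorbed. Using the same inequality once more,
$$|v_i|\le v_i^*\le2(Y\xi^*)_i^*\le2\,\sup_j\frac{Y_j}{1+|i-j|}\ \sup_k\frac{\xi_k}{1+|i-k|}.$$
Set $X_i=C_2\sum_jY_j^2(1+|i-j|)^{-2}$. Then
$$\sum_i\frac{v_i^2}{X_i}\le\frac4{C_2}\sum_{i,k}\frac{\xi_k^2}{(1+|i-k|)^2}.$$
By (12), this is at most $\mathcal E(v)$ for large $C_2$. Minkowski's inequality bounds the moments of $X_i$, which proves (a).

For (b), choose $I_2$ of positive measure and $\vartheta$ so that $I_2'\subset S_1\cap S_2$, and define $\ell,\Lambda,L,\delta$ as before. Put $v'=(F-\bar f)v$, and let $\xi$ be the modulus of the projection of $v'$ onto the sequences with spectrum in $I_2'$. Both densities are bounded below on $I_2'$, so (12) still holds.

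Now call $i$ $n$-good if $F_k\ne\bar f$ for at most $\delta n$ indices $k\in i+\Lambda$. This fails with probability at most $2^Lq^{\delta n}$, which is at most $e^{-7n}$ for small $q$. At a good site, the vector $x$ formed from $v'$ in Step 3 has at most $\delta n$ nonzero coordinates and satisfies $\sup_{I_2}|\hat x|\le1$. So (9) gives (13) for $v'$. Step 4 applies to $v'$, now with $\mathbb EY_i^2\le C$. $\square$

**Proof of Theorems 1 and 3.** For positive definite $\Gamma,\Gamma'$, the total variation distance satisfies
$$\mathrm{TV}\big(N(0,\Gamma),N(0,\Gamma')\big)\le2\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F.\tag{14}$$
This is trivial if the norm exceeds $1/2$. Otherwise the Kullback divergence is at most half the squared norm, and Pinsker's inequality applies. Our covariance matrices are positive definite because $p_2$ is positive on an arc.

For Theorem 3, compare $f_0$ with $(1+\rho)f_0$, where $\rho=1/(12\sqrt N)$. Both lie in the neighborhood for large $N$. Their conditional covariances satisfy $\Gamma\preceq\Gamma'\preceq(1+3\rho)\Gamma$, so (14) bounds the total variation by $1/2$. The squared distance between the two targets is at least $c/N$. The two-point bound proves the theorem.

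For Theorem 1, we first choose an interior $f_*=\sqrt{h_*}$ with $\|f_*-f_0\|_\infty<r$, and a closed interval $J\subset(0,b)$ of positive length.

* In case (a), let $h_*$ be a long partial sum of the series for $f_0^2$, which converges uniformly. A nonzero polynomial times $e^{-t/2}$ is analytic and nonconstant. So $h_*'$ has finitely many zeros in $[0,b]$, and $f_*(t_1)$ has a density. Choose $J$ on which $h_*'\ne0$.
* In case (b), add to $f_0^2$ a small, smooth, nonnegative bump supported in a subinterval of $(0,b)$ of design probability at most $q$. Choose $J$ on which the bump is positive. The estimate (15) below shows that a small bump preserves interiority.

Divide $J$ into $M=\lceil N^{1/(4s+1)}\rceil$ equal intervals $J_m$. Let $\chi_m$ be the copy on $J_m$, obtained by an affine change of variable, of a fixed nonzero $\chi\in C_c^\infty(0,1)$. For $\omega\in\{0,1\}^M$, put
$$h_\omega=h_*+\rho\sum_m\omega_m\chi_m,\qquad f_\omega=\sqrt{h_\omega},\qquad\rho=c_0M^{-2s}.$$

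The operator $\mathcal Lu=-(tu')'+tu/4$ satisfies $\mathcal L\varphi_l=(l+\frac12)\varphi_l$. For $u\in C_c^\infty(0,b)$ and an integer $k\ge s$, integration by parts and Hölder's inequality give
$$\sum_l(l+\tfrac12)^{2s}\langle u,\varphi_l\rangle^2\le\|u\|^{2(1-s/k)}\|\mathcal L^ku\|^{2s/k}.\tag{15}$$
For $u=h_\omega-h_*$, the right side is at most $C\rho^2M^{4s}=Cc_0^2$. Thus, for small $c_0$ and large $N$, every $f_\omega$ belongs to $\mathcal F$ and lies within $r$ of $f_0$.

Extend the design to an i.i.d. sequence on $\mathbb Z$, and take $F_i=f_\omega(t_i)$. In case (a), $\|h_\omega'-h_*'\|_\infty\le CM^{1-2s}\to0$. So $f_\omega$ is monotone on $J$, with derivative bounded away from zero. The density of $F_i$ is therefore at most the density of $f_*(t_i)$ plus $C\mathbb I_{[0,M_2]}$. Lemma 2(a) applies with a single $\Psi$ for all $\omega$ and all large $N$. In case (b), Lemma 2(b) applies with $\bar f=f_0$, and $|f_\omega-\bar f|\ge c$ on $J$.

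Let $\Gamma$ be the conditional covariance under $f_\omega$. In both cases, every vector $x$ supported on $\{i\le N:t_i\in J\}$ satisfies
$$x^T\Gamma^{-1}x=\sup_v\,(2x^Tv-v^T\Gamma v)\le C\sum_iX_ix_i^2,\qquad\mathbb EX_i\le C.\tag{16}$$

Let $\omega^m$ be $\omega$ with its $m$th entry changed. Put $\Delta_m=D_{f_{\omega^m}}-D_{f_\omega}$ and $T_m=\|\Gamma^{-1/2}\Delta_m\Sigma_1^{1/2}\|_F$. Apply (16) to $x=\Delta_m\varepsilon$ and integrate over $\varepsilon$. This gives
$$T_m^2\le C\rho^2\sum_{i\le N}X_i\,\mathbb I(t_i\in J_m),\qquad\text{so}\qquad\frac1M\sum_m\mathbb ET_m^2\le\frac{C\rho^2N}M\le Cc_0^2 .$$

Changing $\omega$ to $\omega^m$ adds $\Delta_m\Sigma_1D_{f_\omega}+D_{f_\omega}\Sigma_1\Delta_m+\Delta_m\Sigma_1\Delta_m$ to $\Gamma$. Since $\|\Gamma^{-1/2}D_{f_\omega}\Sigma_1^{1/2}\|_{sp}\le1$, the norm in (14) is at most $2T_m+T_m^2$. The conditional total variation, being also at most one, is at most $6T_m$.

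The design has the same law under every hypothesis. So for small $c_0$, the laws $\mathbb P_\omega$ of the data satisfy $M^{-1}\sum_m\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^m})\le1/2$ for each $\omega$. Summing the two-point bounds on the intervals $J_m$, as in Assouad's lemma (Tsybakov (2009), Chapter 2), we obtain
$$R_N(f_0,r)\ge\frac{c\rho^2}{M}\,2^{-M}\sum_\omega\sum_m\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^m})\big)\ge c\rho^2\ge cN^{-4s/(4s+1)}.\qquad\square$$

**Proof of Lemma 1.** On $\mathbb R^2$, the functions $\varphi_l(|x|^2)$ are eigenfunctions of $-\Delta+|x|^2$ with eigenvalues $4l+2$. The domain of the $s$th power of this operator embeds continuously in $H^{2s}(\mathbb R^2)$ (Bongioanni and Torrea (2006)). Hence the functions $\sum_l\theta_l\varphi_l(|x|^2)$ arising from (2) are bounded in $H^{2s}$. Since $2s>1$, they are also uniformly bounded.

Composition with a smooth function vanishing at zero preserves bounded subsets of $H^{2s}\cap L^\infty$ (Bahouri, Chemin and Danchin (2011), Chapter 2). Choose such a function equal to the square root on $[M_1^2,M_2^2]$. It follows that, on the disc $|x|^2\le b$, both $f(|x|^2)$ and $f^2(|x|^2)$ are restrictions of radial functions bounded in $H^{2s}(\mathbb R^2)$. The squared $L^2$ norm on this disc is $\pi$ times the squared norm on $[0,b]$. The compact Sobolev embedding and the Gagliardo–Nirenberg inequality on the disc give part 1.

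Multiply these radial functions by a smooth radial cutoff that equals one on $|x|^2\le b$ and is supported in $|x|^2<2b$. This multiplication maps $H^{2s}(\mathbb R^2)$ boundedly into the domain of the $s$th power of the Dirichlet Laplacian on the larger disc. The assertion is immediate for integer powers and follows for the others by interpolation.

The $k$th radial Dirichlet eigenvalue is of order $k^2$. So the coefficients $c_k$ in the radial eigenbasis satisfy $\sum_kk^{4s}c_k^2\le C$. The first $M$ radial eigenfunctions, viewed as functions of $t=|x|^2\in[0,b]$, give part 2. This ellipsoid has $\epsilon$-entropy $O(\epsilon^{-1/(2s)})$, which gives part 3. $\square$

**Proof of Lemma 3.** Write $O_2(x)$ for a random variable whose $L^2$ norm is at most $Cx$. Let $\zeta,\zeta'\in\{\varepsilon,z\}$, and let $p$ be the spectral density of $\zeta'$. We claim that
$$\frac1N\sum_{i,j=1}^Na_{i-j}\zeta_i\zeta_j'=\mathbb I(\zeta=\zeta')\int\hat ap+O_2(N^{-1/2}).\tag{17}$$
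Extending the sum over $j$ to $\mathbb Z$ changes the left side by $O_2(N^{-1})$, since $\sum_k|ka_k|<\infty$. The extended sum is $\sum_{i\le N}\zeta_i(a*\zeta')_i$, and after division by $N$ it has the stated mean. By the Gaussian fourth moment formula, its variance is at most $N\|\hat a^2p\|_\infty+N\|\hat ap\|_\infty^2$. Both norms are finite by the choice of the support of $\hat a$. This proves (17).

Now condition on $\varepsilon$ and $z$. Among the terms of (3) with a fixed lag $i-j$, each is independent of all but at most two others. Also, $\mathbb E(\phi(t_i)y_iy_j/g(t_i))^2\le C\|\phi\|^2$. Summing over lags by Minkowski's inequality gives
$$U(\phi)-\mathbb E[U(\phi)\mid\varepsilon,z]=O_2(\|\phi\|N^{-1/2}).$$

Put $\mu=\langle f,g\rangle\ge M_1$. If $a_0=0$, the conditional mean of the first term of (3) is
$$\frac1N\sum_{i,j}a_{i-j}\big(\langle f,\phi\rangle\varepsilon_i+\sigma\langle1,\phi\rangle z_i\big)(\mu\varepsilon_j+\sigma z_j).\tag{18}$$
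By (17), $U(\phi)=\mu\langle f,\phi\rangle+O_2(\|\phi\|N^{-1/2})$. Taking $\phi=g$ shows that $\sqrt{U(g)\vee M_1^2}=\mu+O_2(N^{-1/2})$. This denominator is at least $M_1$, so the lemma follows in this case.

If $\varepsilon$ is white, the diagonal terms add to (18) the quantity
$$\big(\langle h,\phi\rangle-\mu\langle f,\phi\rangle\big)\frac1N\sum_i\varepsilon_i^2+\sigma\langle f-\mu,\phi\rangle\frac1N\sum_i\varepsilon_iz_i .$$
The two averages are $1+O_2(N^{-1/2})$ and $O_2(N^{-1/2})$. Hence $U(\phi)=\langle h,\phi\rangle+O_2(\|\phi\|N^{-1/2})$. $\square$

**Proof of Theorem 2.** By Lemmas 1 and 3,
$$\mathbb E\Big\|\sum_k\hat\mu(\phi_k)\phi_k-f_\circ\Big\|^2\le C(M/N+M^{-4s})\le CN^{-4s/(4s+1)}.$$
Truncation to $[M_1,M_2]$ followed by squaring is a Lipschitz map that sends $f$ to $h$. $\square$

**Proof of Lemma 4.** Counting frequencies gives $\dim V_j\le(1+\eta)L|S_j|+O(\sqrt L)$. Hence $\dim V_1+\dim V_2\le(1-\eta)L$ for large $L$, which proves the rank bound.

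Fix a smooth $\chi$ that equals one on $[0,1]$ and is supported in $(-\eta/2,1+\eta/2)$. For $\lambda\in S_j$, expand $x\mapsto\chi(x/L)e^{i\lambda x}$ in a Fourier series on $[-\eta L/2,L+\eta L/2]$. For every $K$, the coefficient at frequency $\nu$ is $O((1+L|\lambda-\nu|)^{-K})$. The frequencies omitted from $V_j$ satisfy $L|\lambda-\nu|\ge\sqrt L$. So the distance from $(e^{ik\lambda})_{k=1}^L$ to the complexification of $V_j$ decays faster than any power of $L$, uniformly in $\lambda\in S_j$.

Integrating the squared distance against $p_j$ gives the mean squared distance from a block of the $j$th noise to $V_j$. On each block, and for every $u$, the norm of $P_u(D_u\varepsilon+\sigma z)$ is at most $M_2\,\mathrm{dist}(\varepsilon,V_1)+\sigma\,\mathrm{dist}(z,V_2)$. There are at most $N$ blocks and $L$ grows as a positive power of $N$, so the result follows. $\square$

**Proof of Lemma 5.** Let $P$ be the first block of $P_u$.

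*Step 1: dependence on one multiplier.* Fix $i\le L$ and all $t_k$ with $k\ne i$. Regard $P=P(x)$ as a function of $x=u(t_i)$. We claim that there is $x_*\in\mathbb R$, depending only on the fixed quantities, such that for $x,x'\in[M_1,M_2]$ with $x'\ne x_*$,
$$P_{ii}(x)\ge\Big(1+\frac{M_2}{|x'-x_*|}\Big)^{-2}P_{ii}(x'),\qquad\|P(x)-P(x')\|_{sp}\le\frac{|x-x'|}{|x'-x_*|}.\tag{19}$$

There is nothing to prove if $P(x)$ is constant. Otherwise, separate the vectors of $V_1$ whose $i$th coordinate is zero. This writes the kernel of $P(x)$ as $V+\mathbb R(w+x\mathbf e_i)$, where $V$ and $w$ do not depend on $x$. Let $\Pi$ project onto $V^\perp$. Since $P(x)$ is not constant, $w_1=\Pi\mathbf e_i\ne0$. Write $\Pi w=w_0-x_*w_1$ with $w_0\perp w_1$.

Then $P(x)$ is $\Pi$ minus the projection onto the span of $\zeta(x)=w_0+(x-x_*)w_1$. When $\zeta(x)\ne0$,
$$P_{ii}(x)=\frac{\|w_0\|^2\|w_1\|^2}{\|w_0\|^2+(x-x_*)^2\|w_1\|^2}.$$
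This gives the first inequality in (19), whose right side is zero if $w_0=0$. For the second, the projections onto the spans of $\zeta(x)$ and $\zeta(x')$ differ in norm by at most $\|\zeta(x)-\zeta(x')\|/\|\zeta(x')\|$. This ratio is at most $|x-x'|/|x'-x_*|$.

*Step 2: a lower bound in mean.* Choose a nonzero, smooth, even $\tilde p$ with $0\le\tilde p\le p_1\wedge1$. Its Fourier coefficients $\tilde\gamma(k)$ are summable, and $\tilde\gamma(0)>0$. Define
$$\tau=\sum_{i,j\le L}\tilde\gamma(i-j)P_{ij}\,d(t_i)d(t_j).$$
We show that, for suitable $r$ and $c$, the hypotheses of the lemma imply
$$\mathbb E\tau\ge c'L\|d\|^2.\tag{20}$$

Since $f_0$ is non-flat,
$$\Omega(\rho)=\sup_x\Pr(|f_0(t_1)-x|\le2\rho)\longrightarrow0\quad\text{as }\rho\to0.$$
Fix $\rho_1>0$ with $\Omega(\rho_1)\le\eta/2$. For $\epsilon\in(0,1)$ to be chosen, fix $\rho_2>0$ with $\Omega(\rho_2)\le\epsilon^2$, and set $r=\frac13\min(\rho_1,\epsilon\rho_2)$.

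By Lemma 1, $\|\cdot\|_-$ is bounded away from zero on the differences of elements of $\mathcal F$ with sup-norm at least $r$. Since $\|d\|\le M_2\sqrt b$, the condition $\|d\|_-\le c\|d\|$ with small $c$ forces $\|d\|_\infty<r$. Hence $\|u-f_0\|_\infty\le2r$. Conditionally on the other design points, it follows that
$$\Pr(|u(t_i)-x_*|<\rho_k)\le\Omega(\rho_k),\qquad k=1,2.\tag{21}$$

For the diagonal terms, average the first inequality in (19) over $x'$ distributed as $u(t_i)$. By (21), for every $x\in[M_1,M_2]$,
$$P_{ii}(x)\ge(1+M_2/\rho_1)^{-2}\big(\mathbb E[P_{ii}\mid t_k,\ k\ne i]-\eta/2\big).$$
Take $x=u(t_i)$, multiply by $d(t_i)^2$, take expectations and sum over $i$. Since $\mathrm{Tr}\,P\ge\eta L$, the diagonal terms contribute at least $c_1L\|d\|^2$ to $\mathbb E\tau$. Here $c_1>0$ does not depend on $\epsilon$.

For the other terms, fix a step function $f_1$ with values in $[M_1,M_2]$ and $\|f_1-f_0\|_\infty\le r$. Let $j\ne i$, and condition on all design points except $t_i$. By (19) and (21), $P_{ij}(u(t_i))$ and $P_{ij}(f_1(t_i))$ differ by at most $\epsilon$, except on an event of probability at most $\epsilon^2$. Both are bounded by one in modulus, and the second is constant on each interval $J$ of the step function. Therefore
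$$\Big|\int_0^bP_{ij}(u(t))\,d(t)g(t)\,dt\Big|\le C\epsilon\|d\|+\sum_J|\langle d,g\mathbb I_J\rangle|\le C\epsilon\|d\|+C_\epsilon\|d\|_- .$$
The last step approximates each of the finitely many functions $g\mathbb I_J$ in $L^2$ by a finite Laguerre sum.

Multiply by $|d(t_j)|$, take expectations, and use the summability of $\tilde\gamma$. The off-diagonal terms contribute at most
$$CL(\epsilon\|d\|+C_\epsilon\|d\|_-)\|d\|$$
in modulus, with $C$ independent of $\epsilon$. Choosing first $\epsilon$ and then $c$ small proves (20).

*Step 3: deviations.* Let $\tilde\Sigma=(\tilde\gamma(i-j))_{i,j\le N}$, so that $\tilde\Sigma\preceq\Sigma_1$ and $0\preceq\tilde\Sigma\preceq I$. Put
$$Q=\|P_uD_d\varepsilon\|^2,\qquad G=P_uD_d\tilde\Sigma D_dP_u,\qquad\nu=(2L\|d\|_\infty^2)^{-1}.$$
The eigenvalues of $2\nu G$ lie in $[0,1]$. Monotonicity of the determinant then gives
$$\mathbb E[e^{-\nu Q}\mid t_1,\dots,t_N]\le\det(I+2\nu G)^{-1/2}\le\exp(-\nu\,\mathrm{Tr}(G)/2).$$

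Since $P_u$ is block-diagonal, $\mathrm{Tr}(G)$ is a sum of $\lfloor N/L\rfloor$ independent copies of $\tau$, and $0\le\tau\le L\|d\|_\infty^2$. Using $e^{-x}\le1-x/2$ on $[0,1]$ and (20), we get
$$\mathbb Ee^{-\nu Q}\le\exp\big(-\nu\lfloor N/L\rfloor\,\mathbb E\tau/4\big)\le\exp(-c'\nu N\|d\|^2/8).$$
Markov's inequality completes the proof, after decreasing $c$ if necessary. $\square$

**Proof of Theorem 4.** Take $r$ from Lemma 5, and let $f\in\mathcal F$ satisfy $\|f-f_0\|_\infty\le r$. Define
$$\mathcal D(u)=\frac1N\|P_uD_{f-u}\varepsilon\|^2+\|f-u\|_-^2,$$
$$Z=\frac1N\max_{u\in\mathcal N}\|P_u(D_u\varepsilon+\sigma z)\|^2+\sum_{l\ge0}\frac{(\hat\mu(\varphi_l)-\langle f,\varphi_l\rangle)^2}{(l+1)^2}.$$
Since $\beta<1$, the sequence $\varepsilon$ is not white. Lemmas 3 and 4 thus give $\mathbb EZ\le C/N$.

On $\mathcal N$ we have $\mathcal C\le2\mathcal D+2Z$ and $\mathcal D\le2\mathcal C+2Z$. Choose $u_0\in\mathcal N$ with $\|f-u_0\|^2\le1/N$, so that $\mathbb E\mathcal D(u_0)\le(m_2+1)/N$. Since $\hat f$ minimizes $\mathcal C$,
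$$\mathbb E\mathcal D(\hat f)\le4\,\mathbb E\mathcal D(u_0)+6\,\mathbb EZ\le C/N.\tag{22}$$

Now let $u\in\mathcal N$ be such that $d=f-u$ has $\|d\|^2\ge1/N$. By Lemma 1,
$$\|d\|^2/\|d\|_\infty^2\ge c\|d\|^{1/s}\ge cN^{-1/(2s)}.$$
Either $\|d\|_->c\|d\|$ or Lemma 5 applies. By (4), in both cases $\mathcal D(u)\ge c\|d\|^2$, except with probability at most $\exp(-cN^{1/2-1/(8s)})$.

Because $s>3/4$, we have $1/2-1/(8s)>1/(4s)$. A union bound over $\mathcal N$ shows that, outside an event of probability $o(1/N)$,
$$\|\hat f-f\|^2\le1/N+C\mathcal D(\hat f).$$
The loss is bounded on the exceptional event, and $|\hat h_2-h|\le2M_2|\hat f-f|$. So (22) gives the upper bound, uniformly in $f$. The last assertion follows from Theorem 3. $\square$
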